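# Sequential covariate selection and sequential subspace selection at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $K$ classification problems in dimension $p$ that arrive one at a time. Each comes with $n$ observations, possibly far fewer than $p$, and each classifier must be fixed before the next problem is seen. We determine the minimax cumulative risk, up to constant factors and a remainder exponentially small in $p$, for every spectrum $(\sigma_i)$ of the parameter matrix. For $n\le p$ it is $\sum_i\{\min(\sigma_i^2,K/n)+(p/n)\log(1+n\sigma_i^2/p)\}$. An estimator that sees all the problems at once can replace $\log(1+x)$ by $\min(1,x)$; no sequential estimator can. The rate is attained by a one-pass algorithm that solves one convex program per problem and stores two $p\times p$ matrices. The algorithm needs neither the rank, nor the number of problems, nor any assumption on their order or diversity. It remains optimal when the shared subspace changes at unknown times. For covariate selection, a simpler version attains the joint rate with no logarithmic loss.

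**Keywords** Variable selection · Subspace selection · Multitask learning · Lifelong learning · Trace norm · Oracle inequality · Minimax rate

## 1 Introduction

Related prediction problems often depend on the same few covariates, or on the same few linear combinations of covariates. The $\ell_1/\ell_2$ norm and the trace norm exploit these two kinds of structure by penalizing the matrix that collects all the parameter vectors (Argyriou et al. 2008; Obozinski et al. 2010). Their statistical behavior has been studied extensively (Lounici et al. 2011; Rohde and Tsybakov 2011; Maurer and Pontil 2013; Alquier et al. 2019; Boursier et al. 2022). Both methods require the data of all the problems, or *tasks*, to be available together.

In this paper the tasks arrive in sequence. Consider a handwriting recognizer that receives a few labeled characters from each new writer. It must return a classifier for that writer at once, and it should not have to keep the characters. In their closing discussion, Obozinski et al. (2010) suggest fitting such tasks one by one while retaining only a measure of the relevance of each covariate. This raises two questions. How much of the benefit of joint selection is available to any sequential method? Can a method that keeps only a summary of the past obtain all of it?

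We answer both questions. Suppose, for instance, that $K$ parameter vectors lie in an $r$-dimensional subspace of $\mathbb R^p$, and that each task has $n$ observations with $r\le n\le p$. Joint estimation achieves a total squared error of order $r(K+p)/n$. We show that the best sequential error has order

$$\frac rn\Big\{K+p\log\Big(1+\frac{nK}{rp}\Big)\Big\}.\tag{1}$$

The task-specific coefficients thus cost no more than before, while the shared subspace costs one logarithm more. Our main result, Propositions 2 and 3, gives the optimal rate for an arbitrary spectrum and an arbitrary pattern of changes in the subspace. For $n\le p$, a single algorithm attains all of these rates simultaneously.

Our approach is to summarize the past by its gradients. The optimality conditions of joint regularization bound a norm of the matrix of gradients. We treat this bound as a budget that the tasks spend in turn, and the unspent budget defines the penalty for the next task.

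The closest statistical work is on *lifelong learning* (Balcan et al. 2015). For noiseless halfspaces, Cao et al. (2022) reach error $\epsilon$ with $\tilde O((pr^{3/2}+rK)/\epsilon)$ observations. Wang et al. (2025) allow noise, but assume known noise levels and refit jointly on stored data. In these papers the learner may request a large sample whenever a task proves difficult, and in return every task is learned accurately. Here the sample size is imposed, no task need be learnable alone, and the criterion is cumulative.

Online methods with imposed sample sizes give cumulative bounds with an overhead of order $\sqrt K$ (Alquier et al. 2017; Denevi et al. 2018; Bullins et al. 2019). Rates for estimating the subspace itself depend on the diversity of the tasks (Tripuraneni et al. 2021; Cai et al. 2026). Duong et al. (2025, 2026) dispense with diversity for bandits, where the learner chooses the covariates.

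The closest algorithms are those for online principal component analysis (Boutsidis et al. 2015; Karnin and Liberty 2015). They observe whole vectors and admit a direction when the accumulated residual along it reaches a threshold. Our admission rule carries this idea over to convex losses, in the manner of online primal-dual methods (Buchbinder and Naor 2009). Our pruning rule uses exponential forgetting, which is common in subspace tracking (Balzano et al. 2018).

Section 2 describes the model. Section 3 treats covariate selection and Sect. 4 subspace selection. Section 5 gives the lower bound, Sect. 6 works out special cases, and Sect. 7 is a discussion. The longer proofs are in the appendices.

## 2 Sequential regularization

Task $k\in\{1,\dots,K\}$ consists of $n$ i.i.d. pairs $(x_i^k,y_i^k)$ with $x_i^k\in\mathbb R^p$. Different tasks are independent and may have different distributions. The loss $\varphi(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, and the risk $\mathcal L_k(w)=\mathbb E\varphi(w\cdot x^k,y^k)$ is finite. We make two assumptions, with positive constants $\tau,\kappa_-,\kappa_+$.

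**(A1)** $\mathbb E\exp((v\cdot x^k)^2/\tau^2)\le2$ for every unit vector $v$.

**(A2)** There is a vector $u_k$ with $\|u_k\|\le1$ such that, whenever $\|w\|\le3$,
$$\kappa_-\|w-u_k\|^2\le\mathcal L_k(w)-\mathcal L_k(u_k)\le\kappa_+\|w-u_k\|^2 .$$

For the logistic loss, (A2) follows from (A1) if $\mathbb Ex^kx^{k\top}\succeq I$ and the risk has a minimizer in the unit ball. Indeed, for $\|v\|=1$ and $\|w\|\le3$, Cauchy–Schwarz gives $\mathbb E[(v\cdot x^k)^2\mathbf 1\{|w\cdot x^k|\le h\}]\ge1/2$ for some $h=h(\tau)$. The Hessian is therefore bounded above and below. The logistic model need not be well specified.

Let $U=[u_1,\dots,u_K]$. An estimator $W=[w_1,\dots,w_K]$ is *sequential* if $w_k$ depends only on tasks $1,\dots,k$ and on independent randomization. We measure its error by $\|W-U\|_F^2$, which bounds the total excess risk up to a constant.

A *segmentation* $\mathcal P$ is a partition of the tasks into intervals. For $S\in\mathcal P$, the submatrix $U_S$ consists of the columns in $S$. Singular values $\sigma_i$ are listed in decreasing order. Unless stated otherwise, constants depend only on $\tau,\kappa_-,\kappa_+$.

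Our algorithms use the losses

$$J_k(w)=\frac1n\sum_{i=1}^n\varphi(w\cdot x_i^k,y_i^k)+(\|w\|-1)_+^2,$$

where the last term supplies curvature far from the origin. For a matrix with one column per task, $J$ denotes the sum of the corresponding losses.

The rule suggested by Obozinski et al. (2010) penalizes the new task by $\lambda\sum_j(\sum_{l<k}w_{lj}^2+w_j^2)^{1/2}$. Under this rule, evidence for a covariate does not accumulate until the covariate has been selected. For example, take $p=1$ and let every loss be $\frac12(w-u)^2$ with $0<u\le\lambda$. Every estimate is then zero and the error is $Ku^2$, whereas the joint solution has error at most $\lambda^2$. The missing evidence is contained in the gradients.

## 3 A one-pass algorithm for sequential covariate selection

At a solution of the joint $\ell_1/\ell_2$ problem, the squared partial derivatives associated with a covariate sum over tasks to at most $\lambda^2$. Equality holds for the selected covariates (Obozinski et al. 2010, Lemma 1). The next lemma shows how to maintain conditions of this kind one task at a time. Write $\|w\|_A=(w^\top Aw)^{1/2}$.

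**Lemma 1** *Let $A\succeq0$ and let $w_k$ minimize $J_k(w)+\|w\|_A$. There is a vector $g_k$ with*

$$-g_k\in\partial J_k(w_k),\qquad g_kg_k^\top\preceq A,\qquad g_k\cdot w_k=\|w_k\|_A.\tag{2}$$

*The kernel of $A-g_kg_k^\top$ contains $w_k$ and $\ker A$. Similarly, if $w_k$ minimizes $J_k(w)+\sum_j\sqrt{a_j}|w_j|$ with all $a_j\ge0$, there is a vector $g_k$ with*

$$-g_k\in\partial J_k(w_k),\qquad g_{kj}^2\le a_j,\qquad g_{kj}w_{kj}=\sqrt{a_j}\,|w_{kj}|.\tag{3}$$

*Proof* Minimizers exist because $J_k$ is continuous and coercive. The seminorm $\|\cdot\|_A$ is the support function of $\{A^{1/2}v:\|v\|\le1\}$, so (2) follows from the subgradient optimality condition. The matrix $A'=A-g_kg_k^\top$ satisfies $0\preceq A'\preceq A$ and $w_k^\top A'w_k=0$, which gives the claim about kernels. The same argument with a box in place of the ellipsoid gives (3). □

For a differentiable loss, $g_k$ is simply $-\nabla J_k(w_k)$. We group the tasks into consecutive *epochs* of equal length, the last of which may be incomplete. Each estimate is returned as soon as its task arrives.

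**Algorithm 1** Sequential covariate selection

> For each epoch of $\lceil\log 2p\rceil$ tasks:
>
> 1. Set $a_j=\lambda^2$ for all $j$.
> 2. For each task $k$ of the epoch, in order:
>    - return $w_k\in\arg\min_w J_k(w)+\sum_j\sqrt{a_j}|w_j|$;
>    - set $a_j\leftarrow a_j-g_{kj}^2$ for all $j$, with $g_k$ as in (3).

A covariate is *active* once $a_j=0$. By (3), $w_k$ is supported on the covariates that are active after its update.

**Proposition 1** *Under (A1) and (A2) there are constants $c_1,C$ such that Algorithm 1 with $\lambda=c_1\sqrt{\lceil\log 2p\rceil/n}$ satisfies*

$$\mathbb E\|W-U\|_F^2\le C\min_{\mathcal P}\sum_{S\in\mathcal P}\sum_{j=1}^p\min\Big\{\sum_{k\in S}u_{kj}^2,\ \frac{|S|+\log 2p}{n}\Big\}+\frac{CK}{np}.$$

The proof is in Appendix B. With $s\ge1$ relevant covariates the bound has order $s(K+\log p)/n$. This is the rate that Lounici et al. (2011) obtain for the joint group Lasso in regression.

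## 4 Subspace selection

The dual of the trace norm is the operator norm, so the corresponding budget is $\sum_kg_kg_k^\top\preceq\lambda^2I$. Its unspent part is a positive semidefinite matrix $A$, and we call $\ker A$ the *active subspace*. A second matrix $M$ records how heavily each direction has recently been used.

**Algorithm 2** Sequential subspace selection

> Set $M=0$. For each epoch of $p$ tasks:
>
> 1. Let $\Pi$ be the projector onto the eigenspaces of $M$ with eigenvalue at most $\gamma^2$. Set $A=\lambda^2\Pi$.
> 2. For each task $k$ of the epoch, in order:
>    - return $w_k\in\arg\min_w J_k(w)+\|w\|_A$;
>    - set $A\leftarrow A-g_kg_k^\top$, with $g_k$ as in (2), and $M\leftarrow M+w_kw_k^\top$.
> 3. Set $M\leftarrow M/2$.

For an integer $m$ and a nonnegative sequence $s=(s_i)$, define

$$\Psi_m(s)=\sum_i\Big\{\min\Big(s_i^2,\frac mn\Big)+\frac pn\log\Big(1+\frac{ns_i^2}{p}\Big)\Big\}.$$

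**Proposition 2** *Under (A1) and (A2) there are constants $c_1,c_2,C$ such that Algorithm 2 with $\lambda=c_1\sqrt{p/n}$ and $\gamma=c_2\sqrt{p/n}$ satisfies, for all $n,p,K\ge1$,*

$$\mathbb E\|W-U\|_F^2\le C\min_{\mathcal P}\sum_{S\in\mathcal P}\Psi_{|S|}\big(\sigma(U_S)\big)+\frac{CKe^{-p}}{n}.\tag{4}$$

*Moreover, the dimensions of the active subspaces at the ends of the epochs have expected sum at most $n/p$ times the right-hand side.*

Appendix A proves a deterministic form of this result for general convex losses, and Appendix B deduces (4). We describe the two mechanisms here.

### 4.1 Admission steps

By Lemma 1, the active subspace grows during an epoch and contains every estimate returned in that epoch. A direction is admitted when the gradients have exhausted its budget, even if no single task could have detected it.

An admitted direction is only approximately correct, and a later task with a stronger signal may require a further direction to correct it. Nothing similar happens with covariates. Lemma 2 bounds the total cost of these corrections by a log-determinant.

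### 4.2 Pruning steps

With that bound alone, the logarithm in (1) would multiply $K$ as well as $p$. Step 1 prevents this. It keeps the directions that carry substantial recent weight and restores the budget of all the others. Lemma 4 shows that few directions are kept and that little has to be relearned. The same step lets the algorithm leave a subspace that has ceased to be relevant.

## 5 Optimality

The lower bound holds already in the *Gaussian logistic model*, in which $x^k\sim N(0,I_p)$ and $\mathbb P(y^k=1\mid x^k)=1/(1+e^{-u_k\cdot x^k})$. This model satisfies (A1) and (A2) with absolute constants.

**Proposition 3** *Fix a segmentation $\mathcal P$. For each $S\in\mathcal P$, fix a nonincreasing nonnegative sequence $s^S$ of length $\min(p,|S|)$ with $\sum_i(s_i^S)^2\le|S|$. Let $\mathcal U$ be the set of matrices with columns in the unit ball and $\sigma_i(U_S)\le s_i^S$ for all $i$ and $S$. In the Gaussian logistic model, every sequential estimator satisfies*

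$$\sup_{U\in\mathcal U}\mathbb E\|W-U\|_F^2\ge c\sum_{S\in\mathcal P}\min\Big\{\Psi_{|S|}(s^S),\ \frac{|S|p}{n}\Big\},\tag{5}$$

*where $c>0$ is an absolute constant.*

The proof is in Appendix C. The estimator may know $\mathcal P$ and the sequences $s^S$, keep all past data, and use unlimited computation. The condition on $\sum_i(s_i^S)^2$ holds for the spectrum of every admissible $U_S$.

If $n\le p$, then $\Psi_m(s)\le2\sum_is_i^2\le2mp/n$. Hence (4) and (5) match, apart from the exponentially small remainder, and Algorithm 2 is minimax over all the classes $\mathcal U$ at once. If $n>p$, the second term of the minimum can be the smaller one. It is attained by fitting the tasks of that segment separately, so (5) gives the minimax rate in this case too.

For comparison, Appendix B shows that a joint estimator achieves

$$\mathbb E\|W-U\|_F^2\le C\sum_i\min\Big\{\sigma_i(U)^2,\frac{K+p}n\Big\}+\frac{CKe^{-p}}n.\tag{6}$$

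The logarithm in $\Psi$ is therefore due to the sequential constraint. Filtering and smoothing errors in Gaussian channels are related in a similar way (Guo et al. 2005).

## 6 Applications

### 6.1 A common subspace

Over matrices of rank at most $r\le\min(p,K)$, concavity shows that $\Psi_K$ is largest when $s_1^2=\dots=s_r^2=K/r$. This gives (1). For $r=1$ and $n=p=K$, the joint error (6) is bounded, while every sequential estimator has worst-case error at least of order $\log p$.

### 6.2 An approximately common subspace

Since $\log(1+x^2)\le x$ for $x\ge0$, we have $\Psi_K(\sigma(U))\le2\sqrt{(K+p)/n}\,\|U\|_{\rm tr}$. This is the usual bound for joint trace-norm regularization. Algorithm 2 attains it with no logarithmic factor and without knowing $\|U\|_{\rm tr}$.

### 6.3 A changing subspace

Suppose the tasks form $N$ unknown segments, each of rank at most $r$, and that $r\le n\le p$. By concavity, (4) is at most a constant times

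$$\frac rn\Big\{K+Np\log\Big(1+\frac{nK}{Nrp}\Big)\Big\}.$$

Proposition 3, applied to segments of nearly equal length, shows that this is optimal when $Nr\le K$. No separation between the subspaces is required, and $U$ itself may have full rank.

## 7 Discussion

Sequential selection retains almost all the benefit of joint selection. The joint rate is preserved for covariates, and for subspaces the loss is the logarithm in $\Psi$. In both cases it is enough to keep a summary of the past whose size does not grow with $K$.

The guarantees concern cumulative error. When $n\ll p$, no method can be accurate on the first task. We have not optimized the constants, and we have assumed that each convex program is solved exactly.

Two questions remain open. One is whether (1) can be attained with memory of order $pr$ for an arbitrary order of the tasks. The other is whether a comparably simple algorithm attains the sharp leading constant.

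## Appendix A: Deterministic analysis

Let $\rho(X)$ denote the number of nonzero rows of $X$ for Algorithm 1, and the rank of $X$ for Algorithm 2. Fix a comparison matrix $\bar U$, and let $0<\mu\le\beta$ and $\eta>0$. A set of tasks $\mathcal E$ satisfies the *growth condition with slack* $\varepsilon\ge0$ if, for all $X$,

$$\mu\|X\|_F^2-\eta\rho(X)-\varepsilon\le J(\bar U_{\mathcal E}+X)-J(\bar U_{\mathcal E})\le\beta\|X\|_F^2+\eta\rho(X)+\varepsilon.\tag{7}$$

Throughout this appendix,

$$\lambda^2=128\beta^2\eta/\mu,\qquad\gamma=\lambda/\mu.\tag{8}$$

Lemma 2 controls the gradients and Lemma 3 the error within one epoch. Lemma 4 links the epochs. Log-determinant potentials are standard in online regression (Azoury and Warmuth 2001). Here the potential measures the unspent budget as seen through $\bar U$.

**Lemma 2** *Let $S$ be an interval within an epoch of Algorithm 2 that starts with projector $\Pi$. Suppose $\operatorname{rank}\bar U_S\le r$, and put $\ell=\log\det(I+\bar U_S^\top\Pi\bar U_S/\gamma^2)$. Then*

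$$\sum_{k\in S}g_k\cdot(\bar u_k-w_k)\le\lambda\sqrt\ell\,\|W_S-\bar U_S\|_F+\lambda\gamma r.$$

*Proof* Number the tasks of $S$ from $1$ to $m$. Let $A_k$ be the value of $A$ after task $k$, so that $0\preceq A_m\preceq\dots\preceq A_0\preceq\lambda^2\Pi$. With $\theta=\lambda\gamma$, define

$$B_k=\theta^2I_m+\bar U_S^\top A_k\bar U_S,\quad h_k=\bar U_S^\top g_k,\quad\zeta_k=B_{k-1}^{-1}h_k,\quad b_k=h_k\cdot\zeta_k .$$

Since $B_k=B_{k-1}-h_kh_k^\top\succeq\theta^2I$, we have $0\le b_k<1$ and

$$\det B_k=(1-b_k)\det B_{k-1},\qquad B_k^{-1}=B_{k-1}^{-1}+\frac{\zeta_k\zeta_k^\top}{1-b_k}.$$

The first identity gives $\sum_kb_k\le\log(\det B_0/\det B_m)\le\ell$. The second shows that $Z=[\zeta_1,\dots,\zeta_m]$ satisfies $ZZ^\top\preceq B_m^{-1}\preceq\theta^{-2}I$. The row space of $\bar U_S$ contains each $h_k$ and is invariant under each $B_k$. Hence $\operatorname{rank}Z\le r$ and $\operatorname{tr}Z\le r/\theta$.

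With $e_k$ the $k$th coordinate vector of $\mathbb R^m$,

$$g_k\cdot\bar u_k=\zeta_k^\top B_{k-1}e_k=\theta^2Z_{kk}+(\bar U_S\zeta_k)^\top A_{k-1}\bar u_k .$$

Now $\|\bar U_S\zeta_k\|_{A_{k-1}}^2\le\zeta_k^\top B_{k-1}\zeta_k=b_k$. By (2),

$$\|\bar u_k\|_{A_{k-1}}\le\|w_k\|_{A_{k-1}}+\lambda\|\bar u_k-w_k\|=g_k\cdot w_k+\lambda\|\bar u_k-w_k\|.$$

Because $b_k<1$ and $g_k\cdot w_k\ge0$, it follows that

$$g_k\cdot(\bar u_k-w_k)\le\theta^2Z_{kk}+\lambda\sqrt{b_k}\,\|\bar u_k-w_k\|.$$

Sum over $k$ and apply Cauchy–Schwarz. □

In the next lemma all matrices are restricted to one epoch, $G$ has columns $g_k$, and $R=\|W-\bar U\|_F^2$. The active subspace has dimension $d$ at the start of the epoch and $d+D$ at its end. For Algorithm 1 it is the span of the active coordinates, and $d=0$. The bound on $D$ parallels the bound on the size of the Lasso support in Bickel et al. (2009).

**Lemma 3** *Suppose the epoch satisfies (7), that $\rho(\bar U)\le r$, and that $\langle G,\bar U-W\rangle\le\lambda\sqrt{\ell R}+\lambda\gamma r$. Then, with $q=d+D+r$,*

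$$7\eta q\le8\eta(d+r)+\mu R+\varepsilon,\tag{9}$$

$$\frac R{\gamma^2}\le\frac d{40}+2\ell+3r+\frac{4\varepsilon}{\mu\gamma^2}.\tag{10}$$

*Proof* Let $Q$ project onto the orthogonal complement of the initial active subspace within the final one. The budget on the range of $Q$ falls from $\lambda^2$ to zero, so $\|QG\|_F^2=\lambda^2D$.

Put $W'=W-QG/(4\beta)$. The columns of $W$ and $W'$ lie in the final active subspace. Thus $\rho(W-\bar U)\le q$ and $\rho(W'-\bar U)\le q$. Convexity and both sides of (7) give

$$\frac{\lambda^2D}{4\beta}\le J(W')-J(W)\le2\beta R+\frac{\lambda^2D}{8\beta}+2\eta q+2\varepsilon .$$

By (8) and $\mu\le\beta$, this implies $8\eta D\le\mu R+\eta q+\varepsilon$, which is (9).

Convexity also gives $J(W)-J(\bar U)\le\langle G,\bar U-W\rangle$. Using (7) and $\lambda=\mu\gamma$, we obtain

$$\mu R-\eta q-\varepsilon\le\tfrac12\mu R+\tfrac12\mu\gamma^2\ell+\mu\gamma^2r .$$

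Eliminating $q$ by (9) yields

$$5\mu R\le16\eta(d+r)+16\varepsilon+7\mu\gamma^2(\ell+2r).$$

Since $\eta\le\mu\gamma^2/128$, (10) follows. □

Now consider the whole run of Algorithm 2, and let $R=\|W-\bar U\|_F^2$. Epoch $t$ has task set $\mathcal E_t$, projector $\Pi_t$ and initial active dimension $d_t$. Fix a segmentation. For each segment $S$, let $r_S=\operatorname{rank}\bar U_S$ and let $T_S$ be the number of epochs that meet $S$. Put

$$\Gamma=\sum_Sr_ST_S,\qquad\Lambda=\sum_S\Lambda_S,\qquad\Lambda_S=\log\det(I+\bar U_S^\top\bar U_S/\gamma^2).$$

Let $\ell_{S,t}$ be the quantity $\ell$ of Lemma 2 for $S\cap\mathcal E_t$, taken to be zero if this set is empty.

**Lemma 4** *We have*

$$\sum_{S,t}\ell_{S,t}\le3\Gamma+\Lambda+\frac R{8\gamma^2},\qquad\sum_td_t\le4\Gamma+3\Lambda+\frac{2R}{\gamma^2}.$$

*Proof* For a matrix $X$ with one column per task, form $X^{(t)}$ by multiplying the columns of each epoch $t'<t$ by $2^{-(t-t')/2}$, and all other columns by zero. At the start of epoch $t$ we have $M=W^{(t)}W^{(t)\top}$. Hence $\|\Pi_tW^{(t)}\|_{\rm op}\le\gamma$, and $d_t$ is the number of singular values of $W^{(t)}$ above $\gamma$. The discounted errors $R_{S,t}=\|W_S^{(t)}-\bar U_S^{(t)}\|_F^2$ satisfy $\sum_{S,t}R_{S,t}\le R$.

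*First inequality.* Fix $S$ with $r=r_S\ge1$. Let $O$ be a $p\times r$ matrix whose columns form an orthonormal basis of the range of $\bar U_S$. Define

$$F_t=O^\top\bar U_{S\cap\mathcal E_t},\qquad H_t=\gamma^2I+O^\top\bar U_S^{(t)}\bar U_S^{(t)\top}O,\qquad N_t=O^\top\Pi_tO/\gamma^2 .$$

We claim that

$$\ell_{S,t}\le\log\det(I+N_tH_t)+\log\frac{\det(H_t+F_tF_t^\top)}{\det H_t}.\tag{11}$$

Drop the index $t$. By continuity we may assume that $N$ is invertible. Then

$$\det(I+NFF^\top)\le\det(I+N(H+FF^\top))=\det(I+NH)\det\big(I+F^\top(N^{-1}+H)^{-1}F\big).$$

The last factor is at most $\det(I+F^\top H^{-1}F)$, which proves (11).

Let $P$ project onto the row space of $\bar U_S^{(t)}$, which has dimension at most $r$. From

$$\Pi_t\bar U_S^{(t)}=\Pi_tW_S^{(t)}P-\Pi_t(W_S^{(t)}-\bar U_S^{(t)})P$$

we get $\|\Pi_t\bar U_S^{(t)}\|_F^2\le2r\gamma^2+2R_{S,t}$. Therefore $\operatorname{tr}(N_tH_t)\le3r+2R_{S,t}/\gamma^2$. By concavity and the inequality $\log x\le\log16-1+x/16$,

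$$\log\det(I+N_tH_t)\le r\log\Big(4+\frac{2R_{S,t}}{r\gamma^2}\Big)\le2.1\,r+\frac{R_{S,t}}{8\gamma^2}.$$

For the last term of (11), note that $H_t+F_tF_t^\top\preceq2H_{t+1}$. Also $\gamma^2I\preceq H_t\preceq\gamma^2I+O^\top\bar U_S\bar U_S^\top O$ for all $t$. These terms therefore telescope over the epochs that meet $S$, to at most $rT_S\log2+\Lambda_S$. Summing over $S$ gives the first inequality.

*Second inequality.* By the Eckart–Young theorem, $d_t\le\operatorname{rank}X+\|W^{(t)}-X\|_F^2/\gamma^2$ for every $X$. Form $X$ by keeping, in each block $\bar U_S^{(t)}$, only the singular values above $\gamma$. This gives

$$d_t\le2\sum_S\Big\{\sum_i\min\big(1,\sigma_i(\bar U_S^{(t)})^2/\gamma^2\big)+R_{S,t}/\gamma^2\Big\}.$$

Let $t_0$ and $t_1$ be the first and last epochs that meet $S$. The sum over $i$ vanishes for $t\le t_0$ and is at most $r_S$ for $t_0<t\le t_1$. For $h\ge1$ we have $\sigma_i(\bar U_S^{(t_1+h)})^2\le2^{-h}\sigma_i(\bar U_S)^2$, and

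$$\sum_{h\ge1}\min(1,2^{-h}x)\le2+\log_2(1+x).$$

Summed over $t$, the sums over $i$ are thus at most $r_S(T_S+1)+\Lambda_S/\log2$. The second inequality follows. □

**Corollary 1** *If each epoch $t$ satisfies (7) with slack $\varepsilon_t$, then Algorithm 2 satisfies, for every segmentation,*

$$\|W-\bar U\|_F^2\le\gamma^2(13\Gamma+3\Lambda)+\frac6\mu\sum_t\varepsilon_t .$$

*Proof* In epoch $t$, apply Lemma 2 to each nonempty $S\cap\mathcal E_t$ and use Cauchy–Schwarz. The hypotheses of Lemma 3 then hold with $\ell=\sum_S\ell_{S,t}$ and with $r$ equal to the sum of $r_S$ over the segments that meet the epoch. These values of $r$ sum over $t$ to $\Gamma$. Summing (10) and applying Lemma 4 gives

$$R\le\gamma^2(9.1\,\Gamma+2.075\,\Lambda)+0.3\,R+\frac4\mu\sum_t\varepsilon_t .$$

Rearranging proves the claim. □

## Appendix B: Proofs of Propositions 1 and 2

It remains to verify the growth condition. We use symmetrization and contraction, as is usual for Lipschitz losses (Alquier et al. 2019).

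**Lemma 5** *Under (A1) and (A2) there are constants $0<\mu\le1\le\beta$ and $C_1\ge1$ with the following property. Let $\mathcal E$ be a set of $m$ tasks, let $\bar U$ be deterministic, and let $z\ge\max(1,\log p)$. Suppose that $\eta\ge C_1(m+p+z)/n$ if $\rho$ is the rank, and that $\eta\ge C_1(m+z)/n$ if $\rho$ counts nonzero rows. Then (7) holds with a random slack satisfying*

$$\mathbb E\varepsilon\le C_1\|\bar U_{\mathcal E}-U_{\mathcal E}\|_F^2+\eta e^{-2z}.$$

*Proof* We omit the subscript $\mathcal E$ and write $\bar J_k=\mathbb EJ_k$. With $\mu_0=\min(\kappa_-,1/4)$ and $\beta_0=\max(\kappa_+,\tau)+1$, we have for all $w$

$$\mu_0\|w-u_k\|^2\le\bar J_k(w)-\bar J_k(u_k)\le\beta_0\|w-u_k\|^2 .$$

For $\|w\|\le3$ this follows from (A2) and $(\|w\|-1)_+\le\|w-u_k\|$. For $\|w\|>3$ we also use $\|w\|-1\ge\|w-u_k\|/2\ge1$, together with $0\le\mathcal L_k(w)-\mathcal L_k(u_k)\le\tau\|w-u_k\|$. These last bounds come from convexity and the Lipschitz property.

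Consequently, with $\delta=\|\bar U-U\|_F^2$,

$$\tfrac12\mu_0\|X\|_F^2-2\beta_0\delta\le\bar J(\bar U+X)-\bar J(\bar U)\le2\beta_0\|X\|_F^2+2\beta_0\delta .$$

Put $\mu=\mu_0/4$, $\beta=2\beta_0+\mu$ and $\nu(X)=(J-\bar J)(\bar U+X)-(J-\bar J)(\bar U)$. Then (7) holds with $\varepsilon=2\beta_0\delta+\varepsilon'$, where

$$\varepsilon'=\sup_X\big(|\nu(X)|-\mu\|X\|_F^2-\eta\rho(X)\big)_+ .$$

Let $\Xi$ have columns $n^{-1}\sum_i\epsilon_i^kx_i^k$, where the $\epsilon_i^k$ are independent random signs. Let $\xi$ be the operator norm of $\Xi$ in the rank case, and its largest row norm in the other case. In both cases $|\langle\Xi,X\rangle|\le\xi\sqrt{\rho(X)}\|X\|_F$.

The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states that composing the coordinates of a Rademacher process with 1-Lipschitz functions vanishing at zero multiplies the $L^q$ norm of its absolute supremum by at most two. Symmetrization costs another factor of two. Thus

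$$\nu_{d,h}=\sup\{|\nu(X)|:\rho(X)\le d,\ \|X\|_F\le h\}\quad\text{satisfies}\quad\|\nu_{d,h}\|_{L^q}\le4\sqrt d\,h\|\xi\|_{L^q}.$$

Take $q=4z$. For unit vectors $v$ and $v'$, the variable $v^\top\Xi v'$ is sub-Gaussian with parameter $C\tau/\sqrt n$. A union bound over $1/4$-nets of the two spheres (Vershynin 2018, Sect. 4.4) gives $\|\xi\|_{L^q}\le C\sqrt{(p+m+q)/n}$ in the rank case. The same argument bounds each row norm by $C\sqrt{(m+q)/n}$ in $L^q$, and the maximum over rows costs a factor $p^{1/q}\le e$. For $C_1$ large enough we therefore have $16\|\xi\|_{L^q}\le\sqrt{\mu\eta}/e$.

Suppose $\rho(X)=d\ge1$. Let $j\ge0$ be the least integer with $\|X\|_F\le h_{d,j}:=2^j\sqrt{d\eta/\mu}$. Then $\mu\|X\|_F^2+\eta d\ge4^{j-1}d\eta$. Using $(x-b)_+\le b(x/b)^q$, we conclude that

$$\mathbb E\varepsilon'\le\sum_{d=1}^p\sum_{j\ge0}\mathbb E\big(\nu_{d,h_{d,j}}-4^{j-1}d\eta\big)_+\le\sum_{d=1}^p\sum_{j\ge0}4^{j-1}d\eta\,(2^{-j}/e)^q\le\eta p^2e^{-4z}\le\eta e^{-2z}.\quad\square$$

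*Proof of Proposition 1* Take $z=\lceil\log2p\rceil$ and $\eta=2C_1z/n$, and define $\lambda,\gamma$ by (8). Fix a segmentation. In each $U_S$, keep the rows of squared norm above $(|S|+z)/n$ and set the others to zero. Call the result $\bar U_S$, and let $r_S$ be the number of rows kept.

Consider an epoch in which $\bar U$ has $r$ nonzero rows, and let $R_t$ be the squared distance from $W$ to $\bar U$ on that epoch. By (3), every row of $G$ has norm at most $\lambda$. The zero rows of $\bar U$ contribute nonpositive terms to $\langle G,\bar U-W\rangle$. Hence $\langle G,\bar U-W\rangle\le\lambda\sqrt{rR_t}$, and Lemma 3 with $\ell=r$ gives $R_t\le5\gamma^2r+4\varepsilon_t/\mu$.

A segment meets at most $|S|/z+2$ epochs. Summing over epochs and using Lemma 5,

$$\mathbb E\|W-U\|_F^2\le C\sum_S\Big\{r_S\frac{|S|+z}n+\|\bar U_S-U_S\|_F^2\Big\}+\frac{CKze^{-2z}}n .$$

Since $ze^{-2z}\le1/p$, this is the stated bound. □

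*Proof of Proposition 2* Take $z=p$ and $\eta=3C_1p/n$, and define $\lambda,\gamma$ by (8). Then $p/n\le\gamma^2\le Cp/n$. Fix a segmentation, and obtain $\bar U_S$ by keeping the singular values of $U_S$ whose squares exceed $(|S|+p)/n$. Lemma 5 gives

$$\sum_t\mathbb E\varepsilon_t\le C\|\bar U-U\|_F^2+CKe^{-p}/n .$$

Since $T_S\le|S|/p+2$, we have

$$\gamma^2\Gamma+\|\bar U-U\|_F^2\le C\sum_{S,i}\min\Big\{\sigma_i(U_S)^2,\frac{|S|+p}n\Big\}.$$

We also have

$$\gamma^2\Lambda\le\frac{Cp}n\sum_{S,i}\log\Big(1+\frac{n\sigma_i(U_S)^2}p\Big).$$

Both right-hand sides are at most $C\sum_S\Psi_{|S|}(\sigma(U_S))$, because $\min(1,x)\le\log_2(1+x)$. Corollary 1 and the triangle inequality now give (4). The statement about dimensions follows by summing (9) over epochs and applying the second inequality of Lemma 4. □

Finally, we verify the two comparisons made in Sect. 5. Apply Lemma 5 to all $K$ tasks with $z=p$ and $\eta=C_1(K+2p)/n$. Let $W$ minimize $J(W)+\eta\operatorname{rank}W$, as Bunea et al. (2011) do in regression. Then (7) gives $\mu\|W-\bar U\|_F^2\le2\eta\operatorname{rank}\bar U+\varepsilon$, and truncating $U$ as above yields (6). For a single task, Lemma 5 with $m=1$ and $\bar U=U$ shows that the minimizer of $J_k$ has expected squared error at most $Cp/n$.

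## Appendix C: Proof of Proposition 3

We use the van Trees inequality (Gill and Levit 1995) with a prior that respects the constraints on singular values. All constants in this appendix are absolute.

**Lemma 6** *For $q\le d$ there is a prior on $d\times q$ matrices $V=[v_1,\dots,v_q]$, supported on $\{\|V\|_{\rm op}\le1,\ \max|V_{ji}|\le d^{-1/2}\}$, with the following property. Suppose the parameters of a Gaussian logistic model are linear in $V$. If the Fisher information for $v_i$ has trace at most $\mathcal I$, then every estimator $\hat v$ satisfies*

$$\mathbb E\|\hat v-v_i\|^2\ge\frac{d^2}{C_0d^2+\mathcal I}.$$

*Proof* Put $h=1/(11\sqrt d)$. Under the density $f_0$, let the entries of $V$ be independent with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. Each entry has Fisher information $\pi^2/h^2$. The entries are symmetric and bounded by $h$, so comparison with a Gaussian matrix gives

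$$\mathbb E_{f_0}\|V\|_{\rm op}\le\sqrt{\pi/2}\,h(\sqrt d+\sqrt q)\le1/4 .$$

Let $\chi$ equal one on $[0,1/2]$, equal zero on $[1,\infty)$, and be linear in between. Take the prior $f\propto f_0\,\chi(\|V\|_{\rm op})^2$. It is Lipschitz and compactly supported, and its normalizing constant is at least $1/2$ by Markov's inequality. Since the operator norm is 1-Lipschitz,

$$\mathbb E_f\|\nabla_{v_i}\log f\|^2\le2(2d\pi^2/h^2+32)\le C_0d^2 .$$

Let $\psi$ be the gradient in $v_i$ of the logarithm of the joint density of $V$ and the data. Integration by parts gives $\mathbb E[(\hat v-v_i)\cdot\psi]=d$. The likelihood score has conditional mean zero, so $\mathbb E\|\psi\|^2\le C_0d^2+\mathcal I$. Cauchy–Schwarz completes the proof. □

*Proof of Proposition 3* We place independent priors on the segments. Data from other segments then act only as external randomization, so it is enough to treat one segment. Write $m=|S|$, $q=\min(p,m)$ and $s=s^S$. One observation has Fisher information at most $I_p/4$ for its parameter vector. We give two priors.

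*The task-specific term.* Draw an $m\times q$ matrix $V$ from Lemma 6, and put $t_i=\min(s_i,\sqrt{m/n})$. Let row $i$ of $U_S$ be $t_iv_i^\top$ for $i\le q$, and let the other rows be zero. Then $\sigma_i(U_S)\le t_i\le s_i$ and $\|u_k\|^2\le\sum_it_i^2/m\le1$.

The information for $v_i$ has trace at most $mnt_i^2/4\le m^2/4$. By Lemma 6, the Bayes risk is at least

$$\frac1{C_0+1}\sum_i\min(s_i^2,m/n).\tag{12}$$

*The shared term.* We let each direction appear with increasing strength, so that earlier tasks never determine it accurately enough for the current one.

For each $i$, start from $x=p/n$ and repeat the step

$$\omega=\min\{1,\ x,\ p/n+s_i^2-x\},\qquad x\leftarrow x+\omega$$

as long as $x<p/n+s_i^2$. Put $Y_i=\log_2(1+ns_i^2/p)$ and $Y=\sum_iY_i$. Each step adds one to $x$, doubles $x$, or is the last. There are thus at most $s_i^2+Y_i+1$ steps for index $i$, and at most $2m+Y$ in total.

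Give each step the score $\omega/x_{\rm new}$. Since $1\le x_{\rm new}/x_{\rm old}\le2$,

$$\frac\omega{x_{\rm new}}=1-\frac{x_{\rm old}}{x_{\rm new}}\ge\frac12\log_2\frac{x_{\rm new}}{x_{\rm old}}.$$

The scores therefore sum to at least $Y/2$. Retain the $m$ steps of highest score, or all steps if there are fewer than $m$. The retained scores sum to at least

$$\frac Y2\cdot\frac m{2m+Y}\ge\frac{\min(Y,m)}6 .$$

Assign the retained steps to distinct tasks, preserving their order for each $i$. Draw a $p\times q$ matrix $V$ from Lemma 6. A task that receives a step with index $i$ and weight $\omega$ has parameter $u_k=\sqrt\omega\,v_i$. Any remaining task has parameter zero.

Then $\|u_k\|\le1$. Moreover $U_S=VF$, where the rows of $F$ have disjoint supports and row $i$ has norm at most $s_i$. Hence $\sigma_i(U_S)\le s_i$.

When the estimate for such a task is returned, the data seen so far carry information for $v_i$ of trace at most $npx_{\rm new}/4$. Also $p\le nx_{\rm new}$. Applying Lemma 6 to $w_k/\sqrt\omega$ gives

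$$\mathbb E\|w_k-u_k\|^2\ge\frac{\omega p^2}{C_0p^2+npx_{\rm new}/4}\ge\frac1{C_0+1}\,\frac pn\,\frac\omega{x_{\rm new}}.$$

The Bayes risk is therefore at least

$$\frac1{6(C_0+1)}\,\frac pn\min(Y,m).\tag{13}$$

The larger of (12) and (13) is at least a constant times $\min\{\Psi_m(s),mp/n\}$. Choosing the corresponding prior on each segment and summing gives (5). □
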